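# Contingency Constraints Convexify the OPF Problem on Meshed Networks with Regulated Voltages

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Contingency constraints are usually counted among the sources of non-convexity of the optimal power flow (OPF) problem. This paper shows that they can instead remove the duality gap of the intact network. Reactive power is left unconstrained throughout, as with variable shunt elements of sufficient range. First, consider a meshed network with lossy inductive lines, apparent-power ratings and variable real transformer ratios. Suppose that the bus voltage magnitudes are fixed and that every line can have equal voltages at its two terminals. It is proved that the network can serve any demand that each of its spanning trees can serve from the same generation capacities. Hence, if generators may be backed down from their schedule, the security-constrained scheduling problem has zero duality gap whenever all spanning trees are listed as contingencies. Second, for lossless networks without transformers under preventive control, the contingency lists that guarantee zero duality gap for all data are characterized exactly. The N−r criterion gives this guarantee if and only if no minimal cut has more than r+1 lines. On lossless cactus networks with unit voltages, box constraints and linear costs, the OPF problem is NP-hard, whereas its N−1 secure version is a linear program of polynomial size.**

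## I. INTRODUCTION

The security-constrained OPF (SCOPF) problem seeks a cheapest operating schedule that remains feasible after each outage in a given list. It consists of several coupled OPF problems. The semidefinite relaxation of the OPF problem often finds a global optimum [2], but it can fail on a network of three buses [3]. The problem is strongly NP-hard even for lossless lines, unit voltage magnitudes and unconstrained reactive power [4].

Most guarantees of zero duality gap therefore restrict the network. They cover trees, under conditions on the limits [5], [6], and meshed networks in which phase shifters break the cycles [7], [8]. They also cover certain networks whose cycles are edge-disjoint triangles, provided that line capacities are expressed through voltage differences rather than apparent power [9]. See [10] for a survey and [11] for a recent discussion of meshed networks. For the SCOPF problem, Lavaei [1] proved that zero duality gap is inherited from the individual configurations. The later work [12] bounds the rank of a relaxed solution and uses a penalty to recover a feasible point.

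In both [1] and [12], contingencies are an additional difficulty. The present paper asks the opposite question: can they create zero duality gap when the intact network does not have it? With reactive power unconstrained, the following answers are obtained:

- For lossy networks with fixed, compatible voltage magnitudes, listing all spanning trees closes the gap of the problem of scheduling generation capacity. The topology, the R/X ratios and the loading are arbitrary. Loads are served exactly, and no phase shifter is used.
- For lossless networks without transformers under preventive control, a list closes the gap for all data if and only if it reduces every minimal cut to each one of its lines.
- Adding the N−1 constraints can turn an NP-hard class of OPF problems into linear programs.

The main tool is a theorem stating that a meshed network can serve whatever all of its spanning trees can serve. Its ancestor is Kirchhoff's formula, which expresses the flow in a linear network as an average of spanning-tree flows. See [13] for a nonlinear extension and [14] for the related acyclicity of potential-based flows. That classical picture concerns lossless flows with one common injection vector. Here the lines have losses, and each tree may use its own dispatch and transformer ratios.

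Section II formulates the problem, Section III proves the results, Section IV gives three examples, and Section V concludes.

*Notations:* The following notations are used:

- $\mathrm i$ and $*$: The imaginary unit and the conjugate transpose.
- $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$. These operations and all vector inequalities are entrywise.
- $p(X)=\sum_{k\in X}p_k$.
- $H[X]$ and $H-X$: The subgraphs of $H$ induced by $X$ and by its complement. Components are identified with their sets of buses.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Let $G$ be a connected graph without parallel lines on the buses $\mathcal N=\{1,\dots,n\}$. Line $(k,l)$ has the series admittance $y_{kl}=g_{kl}-b_{kl}\mathrm i$, with $g_{kl}\ge0$ and $b_{kl}>0$. It has a rating $S_{kl,\max}\in[0,\infty]$ that applies at both ends.

Either end may have an ideal transformer. Thus the series element sees the voltage $U_{kl}=\eta_{kl}V_k$ at bus $k$, where the real ratio $\eta_{kl}$ ranges over a compact interval of positive numbers. This interval is $\{1\}$ if there is no transformer. The power entering the line at bus $k$ satisfies

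$$S_{kl}=y_{kl}^*\left(|U_{kl}|^2-U_{kl}U_{lk}^*\right),\qquad |S_{kl}|\le S_{kl,\max}.\tag{1}$$

Every bus is assumed to have a variable shunt element that can supply or absorb the reactive power required there. Reactive constraints are therefore omitted.

A *configuration* is a connected spanning subgraph of $G$. A *list* $\mathcal L$ is a set of configurations that contains $G$. Each $H\in\mathcal L$ has its own voltages and ratios, subject to (1). The active injection $P_k^H$ is the sum of $\mathrm{Re}\{S_{kl}\}$ over the lines of $H$ at bus $k$. Below, $f$ is a convex cost and $\Omega$ is a convex set describing the loads and the operating limits.

*Optimization 1 (capacity scheduling):* The magnitudes $|V_k|>0$ are given. Minimize $f(p)$ over the schedules $p\in\Omega$ subject to

$$p_k^-\le P_k^H\le p_k,\qquad k\in\mathcal N,\ H\in\mathcal L.\tag{2}$$

A bus scheduled to consume receives exactly its schedule. A bus scheduled to export may be backed down, as far as zero net export, which accommodates the different losses of the configurations. The cost is paid on the schedule.

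The voltages are assumed to be *compatible*: on every line, the ranges of $|U_{kl}|$ and $|U_{lk}|$ intersect. This holds, for example, if all buses are regulated to 1 per unit and the ratio 1 is allowed.

*Optimization 2 (preventive control):* All $g_{kl}$ are zero and there are no transformers. Minimize $f(p,v)$ over $(p,v)\in\Omega$, where $v>0$ on $\Omega$, subject to $P^H_k=p_k$ and $|V_k|^2=v_k$ for every bus and every $H\in\mathcal L$. The voltage magnitudes are now decision variables, common to all configurations, and need not be equal.

The *SDP relaxation* of either problem is formed as in [1]. In each configuration, the outer product of the vector of bus and terminal voltages is replaced by a matrix $W\succeq0$. A transformer is represented by bounds on the ratio of two diagonal entries, together with the requirement that the corresponding off-diagonal entry be real and nonnegative. This relaxation is the dual of the dual. The *duality gap is zero* if it has the same optimal value as the original problem, the value $+\infty$ included.

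The weaker *cone relaxation* keeps three variables $x,x',w$ for each line of each configuration. They stand for $|U_{kl}|^2$, $|U_{lk}|^2$ and $U_{kl}U_{lk}^*$. The variables $x,x'$ lie in their permitted ranges, and

$$|w|^2\le xx',\qquad |x-w|\le s,\qquad |x'-w|\le s,\tag{3}$$

where $s=S_{kl,\max}/|y_{kl}|$. The active powers are

$$\mathrm{Re}\{S_{kl}\}=u+\tfrac12g_{kl}d,\qquad \mathrm{Re}\{S_{lk}\}=-u+\tfrac12g_{kl}d,\tag{4}$$

with

$$u=\tfrac12g_{kl}(x-x')+b_{kl}\mathrm{Im}\{w\},\qquad d=x+x'-2\,\mathrm{Re}\{w\}\ge0.$$

Every SDP-feasible point gives a cone-feasible point through its $2\times2$ principal submatrices.

### A. Previous Results

Let $\mathcal D$ be the set of admittance matrices whose classical OPF problem, with reactive constraints, has zero duality gap for all values of the limits at all buses. Theorem 2 of [1] states that the SCOPF problem has zero duality gap if every configuration, including the intact one, belongs to $\mathcal D$.

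Taken literally, this hypothesis excludes every network that has a line. Suppose that $Y_{kl}\ne0$ with $k\ne l$. Fix $|V_k|=|V_l|=1$, and fix all other magnitudes at a small $\delta>0$. Require the complex injection at bus $k$ to equal $Y_{kk}^*$, and impose no other limit. A diagonal matrix $W$ is then feasible, while every physical injection at bus $k$ differs from $Y_{kk}^*$ by at least $|Y_{kl}|-O(\delta)$.

Removing the reactive constraints does not restore the hypothesis on meshed networks; see Example 1.

### B. Problem Statement

The objective is to find conditions on $\mathcal L$ alone under which Optimizations 1 and 2 have zero duality gap for all admissible data. Nothing is to be assumed about the duality gap of $G$ or of any other meshed configuration.

## III. MAIN RESULTS

### A. A Meshed Network and Its Spanning Trees

The argument uses only a few properties of a line. Assume that each line $(k,l)$ has:

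- an interval $I_{kl}=[-a_{lk},a_{kl}]$, with $0\le a_{kl},a_{lk}<\infty$;
- a continuous convex function $\phi_{kl}\ge0$ on $I_{kl}$, equal to half the loss, with $\phi_{kl}(0)=0$;
- a continuous angle function $\psi_{kl}$ on $I_{kl}$ such that $\psi_{kl}(t)$ has the same sign as $t$, and $\psi_{kl}(0)=0$.

Reversing the line gives $\phi_{lk}(-t)=\phi_{kl}(t)$ and $\psi_{lk}(-t)=-\psi_{kl}(t)$.

A *flow* on a graph assigns numbers $u_{kl}=-u_{lk}$ to its lines. Its injections are

$$P_k(u)=\sum_l h_{kl}(u_{kl}),\qquad h_{kl}(t)=t+\phi_{kl}(t).$$

The flow is *admissible* if $u_{kl}\in I_{kl}$ on every line. It is *acyclic* if no directed cycle has $u_{kl}>0$ on all of its lines. It is *physical* if it is admissible and there are angles $\theta_k\in\mathbf R$ with $\psi_{kl}(u_{kl})=\theta_k-\theta_l$ on every line. A tree *supports* $p$ if it has an admissible flow with $P(u)\le p$.

*Theorem 1:* Let $H$ be a connected graph with line data as above. If every spanning tree of $H$ supports $p$, then $H$ has a physical flow $u$ with $p^-\le P(u)\le p$.

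The proof needs a lemma, which adapts the cycle cancellation used for flows with gains [15].

*Lemma 1:* Assume that all $\phi_{kl}$ are Lipschitz with a constant $\kappa<1$. Let $u$ be an admissible acyclic flow on a connected graph $C$, with $P_k(u)>q_k$ at every bus. Then some spanning tree of $C$ does not support $q$.

*Proof:* Extend each $\phi_{kl}$ to $\mathbf R$ with slope $-\kappa$ on the left and $\kappa$ on the right. Each $h_{kl}$ is then convex, and all of its subgradients are positive. Among the acyclic flows $z$ with $P_k(z)>q_k$ for all $k$, admissible or not, choose one with the fewest nonzero lines.

Suppose that these lines contain a cycle $k_1,\dots,k_m$, with indices taken modulo $m$. Write $z_j=z_{k_jk_{j+1}}$. Let $\alpha_j>0$ be a subgradient of $h_{k_jk_{j+1}}$ at $z_j$, and let $\beta_j>0$ be a subgradient of $h_{k_{j+1}k_j}$ at $-z_j$. Replacing every $z_j$ by $z_j+t\delta_j$ increases $P_{k_j}$ by at least

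$$t\,(\alpha_j\delta_j-\beta_{j-1}\delta_{j-1}).$$

Choose positive numbers $\delta_j$ recursively so that the bracket vanishes for $j=2,\dots,m$. Negate all of them if necessary, so that the bracket is nonnegative for $j=1$. No injection then decreases for $t\ge0$.

The $z_j$ take both signs because $z$ is acyclic, whereas the $\delta_j$ have one sign. Hence there is a first $t>0$ at which some $z_j+t\delta_j$ vanishes. The resulting flow is acyclic and has fewer nonzero lines, a contradiction.

The nonzero lines of $z$ thus lie in a spanning tree $T$. Suppose that a flow $z'$ on $T$ satisfies $P(z')\le q$. Then $P_k(z')<P_k(z)$ for every $k$. Since the $h_{kl}$ are increasing, every bus $k$ has a neighbor $l$ in $T$ with $z'_{kl}<z_{kl}$. By antisymmetry, no line serves both of its ends in this way. This is impossible, because $T$ has fewer lines than buses. ■

*Proof of Theorem 1:* The proof has four steps.

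*Step 1: Reduction to the setting of Lemma 1.* Replace each $a_{kl}$ by the smallest maximizer on $[0,a_{kl}]$ of the delivered power $t-\phi_{kl}(t)$. Clipping a flow to the new intervals does not increase the power sent into a line or decrease the power delivered by it. The hypothesis therefore persists.

Next, fix $\tau\in(0,1)$ and replace $I_{kl}$ and $p$ by $\tau I_{kl}$ and $\tau p$. The hypothesis persists again, since convexity gives $P(\tau u)\le\tau P(u)$. If $a_{kl}>0$, the slopes of $\phi_{kl}$ on $[0,\tau a_{kl}]$ are nonnegative and bounded by its chord slope on $[\tau a_{kl},a_{kl}]$. This chord slope is less than 1 by the choice of $a_{kl}$.

If the conclusion holds for every $\tau<1$, normalize one angle to zero and take a convergent subsequence as $\tau\to1$. The limit is the required flow. We may thus assume that all $\phi_{kl}$ are Lipschitz with a constant $\kappa<1$.

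*Step 2: A fixed point.* Extend $\phi_{kl}$ continuously to $\mathbf R$ by constants, and extend $\psi_{kl}$ with slope 1. Then $h_{kl}$ is strictly increasing and vanishes at 0, and $\psi_{kl}$ keeps its sign property. Both $h_{kl}(t)-t$ and $\psi_{kl}(t)-t$ are bounded. Every flow satisfies $\sum_kP_k(u)\ge0$.

Say that a line is *overloaded from $k$ to $l$* if $u_{kl}>a_{kl}$. Define

$$\gamma_k(u)=\sum\ \Big(\prod_{j=1}^{m-1}u_{k_{j-1}k_j}^+\Big)\big(u_{k_{m-1}k_m}-a_{k_{m-1}k_m}\big)^+,$$

where the sum runs over all simple paths $k=k_0,\dots,k_m$ of $H$ with $m\ge1$. This continuous function is positive exactly when a path of positive flows starts at $k$ and ends with an overloaded line.

Let $F_k(u)$ be the point nearest to $\gamma_k(u)$ in the interval

$$\big[\,P_k(u)-p_k,\ P_k(u)-p_k^-\,\big].$$

Consider the following equations in $(u,\theta,\varepsilon)$, with one equation of the first kind for each line and one of the second kind for each bus:

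$$\psi_{kl}(u_{kl})=\theta_k-\theta_l,\qquad F_k(u)=\varepsilon,\qquad \sum_k\theta_k=0.\tag{5}$$

They differ by bounded continuous terms from the square linear system

$$u_{kl}=\theta_k-\theta_l,\qquad \sum_lu_{kl}=\varepsilon,\qquad\sum_k\theta_k=0.$$

This system is nonsingular: summing the middle equations gives $\varepsilon=0$, and connectivity then gives $\theta=0$ and $u=0$. Hence (5) is a fixed-point equation for a bounded continuous map, and Brouwer's theorem provides a solution.

Fix such a solution. Positive flow runs from a larger angle to a smaller one, so $u$ is acyclic. The definition of $F_k$ gives

$$\gamma_k>\varepsilon\ \Rightarrow\ P_k=p_k^-+\varepsilon,\qquad\quad \gamma_k<\varepsilon\ \Rightarrow\ P_k=p_k+\varepsilon.\tag{6}$$

Let $\Gamma=\{k:\gamma_k>0\}$. It contains the sending end of every overloaded line, and it has two further properties:

(a) If $l\in\Gamma$ and $u_{kl}>0$, then $k\in\Gamma$. Indeed, $k$ can be prepended to the path from $l$, and the path stays simple by acyclicity.

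(b) Every component $A$ of $H[\Gamma]$ sends an overloaded line to a bus outside $\Gamma$. To see this, take $k\in A$ with the smallest angle and a path showing that $\gamma_k>0$. Its next bus has a smaller angle and is therefore outside $\Gamma$. So the path consists of a single overloaded line.

*Step 3: The case $\varepsilon\le0$.* If $\varepsilon<0$, then (6) gives $P_k<0$ at every bus, contradicting $\sum_kP_k\ge0$.

If $\varepsilon=0$, then $F_k=0$ gives $p^-\le P(u)\le p$. Suppose that $\Gamma$ is nonempty, and take $k\in\Gamma$ with the largest angle. By (a), no positive flow enters $k$. Some positive flow leaves it, so $P_k>0$. But (6) gives $P_k=p_k^-\le0$. Therefore $\Gamma$ is empty, no line is overloaded, and $u$ is the required physical flow.

*Step 4: The case $\varepsilon>0$ is impossible.* By (6), $P_k>p_k$ at every bus outside $\Gamma$. Such buses exist by (b). We first show that $H-\Gamma$ has a component $C$ with the following property:

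$$\text{every component of } H-C \text{ sends an overloaded line into } C.\tag{7}$$

Call $(C,R)$ a bad pair if $C$ is a component of $H-\Gamma$ and $R$ is a component of $H-C$ that sends no overloaded line into $C$. Suppose that every $C$ occurs in a bad pair, and choose a bad pair with $|R|$ minimal.

Some bus of $R$ is adjacent to $C$. This bus lies in a component $A\subseteq R$ of $H[\Gamma]$. By (b), $A$ sends an overloaded line into a component $C'$ of $H-\Gamma$. Since the pair is bad, $C'\ne C$, and hence $C'\subseteq R$.

The set $(\mathcal N\setminus R)\cup A$ induces a connected subgraph and avoids $C'$. It therefore lies in one component of $H-C'$, and that component sends an overloaded line into $C'$. Any bad pair $(C',R')$ must then have $R'\subseteq R\setminus A$. This contradicts minimality and proves (7).

Fix $C$ satisfying (7). For each component $R$ of $H-C$, choose a line overloaded from $l_R\in R$ to $k_R\in C$. Let $c_R=-h_{k_Rl_R}(-a_{l_Rk_R})$, which is the largest power that this line can admissibly deliver to $k_R$. Set

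$$q_k=p_k+\sum_{R:\,k_R=k}c_R,\qquad k\in C.$$

Let $u^C$ be the restriction of $u$ to $H[C]$. It is acyclic, and it is admissible because $C$ avoids $\Gamma$. Every neighbor of $C$ outside $C$ lies in $\Gamma$. By (a), each line from $k\in C$ to such a neighbor contributes a nonpositive term to $P_k(u)$, and a chosen line contributes less than $-c_R$. Consequently,

$$p_k<P_k(u)\le P_k(u^C)-\sum_{R:\,k_R=k}c_R,$$

so that $P_k(u^C)>q_k$ on $C$. By Lemma 1, some spanning tree $T_C$ of $H[C]$ does not support $q$.

Extend $T_C$ to a spanning tree $T$ of $H$ by adding the chosen lines and a spanning tree of each $H[R]$. An admissible flow on $T$ delivers at most $c_R$ through each chosen line. If $T$ supported $p$, then $T_C$ would support $q$. This contradicts the hypothesis of the theorem. ■

### B. Lossy Networks with Variable Transformer Ratios

The next lemma shows that an AC line with real-ratio transformers fits the model of Section III-A. Its proof starts from an observation about (3).

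Replace $\mathrm{Re}\{w\}$ by $\sqrt{xx'-\mathrm{Im}\{w\}^2}$, and call this operation *lifting*. It preserves $u$, and it strictly decreases $d$ unless $w$ is unchanged. It also preserves (3). Indeed, assume by symmetry that $x\ge x'$. The new real part is at most $x$, so $|x-w|$ does not increase. After lifting,

$$|x-w|^2=xd,\qquad |x'-w|^2=x'd,\tag{8}$$

so the other end is within its rating as well.

*Lemma 2:* Consider a line of Optimization 1. Let $K$ be the set of triples satisfying (3) with $x,x'$ in their ranges, and let $I$ be the range of $u$ on $K$. For $t\in I$, let $D(t)$ be the minimum of $d$ over the triples in $K$ with $u=t$. All minimizers satisfy $|w|^2=xx'$ and have the same argument $\psi(t)=\arg w$. The data $I$, $\phi=g_{kl}D/2$ and $\psi$ satisfy the assumptions of Section III-A.

*Proof:* The set $K$ is compact and convex. By compatibility, it contains a triple $(\mu,\mu,\mu)$ with $\mu>0$. Hence $I$ is a compact interval containing 0, and $D(0)=0$. The function $D$ is nonnegative, convex and lower semicontinuous. Being defined on a compact interval, it is therefore continuous.

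Lifting shows that a minimizer has $|w|^2=xx'>0$ and $\mathrm{Re}\{w\}\ge0$. The midpoint of two minimizers is again a minimizer. The two associated $2\times2$ positive semidefinite matrices therefore have a singular sum, so they are proportional. Thus $\psi(t)\in[-\pi/2,\pi/2]$ is well defined. It is continuous because $K$ is compact and $D$ is continuous. Since $d=0$ forces $x=x'=w$, we have $\psi(0)=0$.

Now let $t>0$, so that $d>0$ and $s>0$ at a minimizer $(x,x',w)$. Suppose that $\mathrm{Im}\{w\}\le0$. For small $\lambda>0$, consider

$$(1-\lambda)(x,x',w)+\lambda(\mu,\mu,\mu)+\big(0,\,0,\,\mathrm i\lambda t/b_{kl}\big).$$

This triple has $u=t$, and its value of $d$ is smaller by the factor $1-\lambda$. Before the last term is added, the first constraint in (3) has slack $\lambda(1-\lambda)\mu d$, and the squared left sides of the other two are at most $(1-\lambda)^2s^2$. The last term increases the square of the imaginary part by at most $(\lambda t/b_{kl})^2$. The triple therefore belongs to $K$ for small $\lambda$, contradicting minimality.

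Hence $\psi(t)>0$. The case $t<0$ follows by exchanging the two ends. ■

*Theorem 2:* In Optimization 1, with fixed and compatible voltage magnitudes, assume that $\mathcal L$ contains every spanning tree of $G$. The following statements about a schedule $p\in\Omega$ are equivalent:

i) It is feasible for Optimization 1.

ii) It is feasible for the SDP relaxation.

iii) It is feasible for the cone relaxation.

iv) Every spanning tree of $G$ supports $p$, with the line data of Lemma 2.

In particular, the set of feasible schedules is convex and the duality gap is zero.

*Proof:* The implications i) ⇒ ii) ⇒ iii) hold by construction.

Assume iii), and consider the relaxed variables of a spanning tree. Their values of $u$ form an admissible flow. By (4) and the definition of $D$, the injections of this flow are no larger than the relaxed injections. This proves iv).

Assume iv), and let $H\in\mathcal L$. Every spanning tree of $H$ is a spanning tree of $G$. Theorem 1 therefore gives a physical flow $u$ on $H$, with angles $\theta$, such that $p^-\le P(u)\le p$. On each line, choose a minimizer $(x,x',w)$ from Lemma 2 for $t=u_{kl}$, and set

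$$V_k=|V_k|e^{\mathrm i\theta_k},\qquad \eta_{kl}=\frac{\sqrt x}{|V_k|},\qquad\eta_{lk}=\frac{\sqrt{x'}}{|V_l|}.$$

These ratios are within their limits, and $U_{kl}U_{lk}^*=w$. The ratings hold by (3), and the injections equal $P(u)$ by (4). This proves i). ■

An optimal schedule of either relaxation is thus globally optimal, even when its relaxed matrices for the meshed configurations do not have rank one. The voltages in those configurations are supplied by (5). Their existence is proved, but no polynomial-time method for computing them is claimed.

The number of spanning trees may be exponential, but they need only be enumerated block by block. A *block* is a bridge or a maximal 2-connected subgraph. A *cactus* is a connected graph in which each line lies on at most one cycle.

*Corollary 1:* Under the assumptions of Theorem 2, suppose that $G$ has $M$ lines and that each block has at most $c$ independent cycles. Then Optimization 1 is equivalent to minimizing $f$ over $\Omega$ subject to $O(M^{c+1})$ linear and second-order cone constraints. For a cactus, $O(n^2)$ constraints suffice.

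*Proof:* Suppose that $G$ is the union of two connected graphs $G_1,G_2$ sharing only bus $k$. For a spanning tree $T_i$ of $G_i$, let $\nu(T_i)$ be the least injection at $k$ over the admissible flows that satisfy $P_j\le p_j$ at its other buses. Set $\nu(T_i)=+\infty$ if there is no such flow.

The tree $T_1\cup T_2$ supports $p$ exactly when $\nu(T_1)+\nu(T_2)\le p_k$. Hence statement iv) holds exactly when $\max\nu(T_1)+\max\nu(T_2)\le p_k$.

By induction, iv) holds exactly when $p=\sum_Bp^B$, where $p^B$ vanishes outside block $B$ and every spanning tree of $B$ supports $p^B$. A block with $M_B$ lines has at most $M_B^c$ spanning trees. Each of them requires $O(M_B)$ constraints, obtained from (3) and (4). ■

### C. Exact Characterization for Lossless Networks

Call a nonempty set $X\subsetneq\mathcal N$ a *bond* if $G[X]$ and $G-X$ are both connected. The lines crossing a bond form a minimal cut. Call $\mathcal L$ *complete* if, for every bond and every line crossing it, some configuration in $\mathcal L$ has that line as its only crossing line.

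*Theorem 3:* Fix $G$ and $\mathcal L$. Optimization 2 has zero duality gap for all susceptances, ratings, sets $\Omega$ and costs $f$ if and only if $\mathcal L$ is complete.

For a complete list, $(p,v)\in\Omega$ is feasible if and only if $p(\mathcal N)=0$ and, for every bond $X$ and crossing line $(k,l)$,

$$\text{some triple }(v_k,v_l,w)\text{ satisfies (3) and } b_{kl}\mathrm{Im}\{w\}=|p(X)|.\tag{9}$$

*Proof:* Assume that $\mathcal L$ is complete and that $(p,v)$ is feasible for the cone relaxation. Summing all injections gives $p(\mathcal N)=0$. Summing them over $X$, in a configuration where $(k,l)$ is the only crossing line, gives (9), after conjugating $w$ if necessary.

It remains to show that these conditions imply physical feasibility. Let $a_{kl}=a_{lk}$ be the largest value of $|p(X)|$ over the bonds crossed by $(k,l)$. By (9) and lifting, the line can physically carry $a_{kl}$ with an angle in $[0,\pi/2]$. By (8), it can carry every flow of smaller magnitude within its rating. Use the line data

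$$I_{kl}=[-a_{kl},a_{kl}],\qquad\phi_{kl}=0,\qquad\psi_{kl}(t)=\arcsin\frac{t}{b_{kl}\sqrt{v_kv_l}}.$$

On a spanning tree, the flow with injections $p$ has the value $\pm p(X)$ on each line. Here $X$ is one side of that line in the tree, and so is a bond of $G$. Every spanning tree therefore supports $p$. Theorem 1 gives a physical flow with $P(u)\le p$ in each configuration. Both vectors sum to zero, so $P(u)=p$.

Conversely, assume that $\mathcal L$ is not complete. Relabel the buses so that line $(1,2)$ crosses a bond $X$ and is never its only crossing line. For a small $\epsilon>0$, let $\Omega$ consist of the single point with $v_k=1$ for all $k$ and

$$p_k=\frac{\epsilon}{|X|}\quad(k\in X),\qquad p_k=-\frac{\epsilon}{n-|X|}\quad(k\notin X).$$

Then $p(X)=\epsilon$, while $|p(X')|\le(1-1/n)\epsilon$ for every $X'$ other than $X$ and its complement.

Give the lines crossing $X$, other than $(1,2)$, the susceptance $\beta=1/(8n^4)$. Give all remaining lines the susceptance 1. Set

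$$S_{12,\max}=\Big(1-\frac1{2n}\Big)\epsilon,\qquad S_{kl,\max}=\frac{b_{kl}}n\quad\text{on all other lines}.$$

*The intact network is infeasible.* For $\epsilon\le1/n$, the ratings bound the principal angle difference across every line by $\pi/(2n)$. These differences must then sum to zero around every cycle, so the active flow is acyclic. It decomposes into paths from sources to sinks, and no line carries more than $\epsilon$.

The lines of unit susceptance form a connected spanning subgraph, and each has an angle of at most $2\epsilon$. Any two bus angles thus differ by at most $2n\epsilon$. The lines of susceptance $\beta$ together carry at most $2n^3\beta\epsilon=\epsilon/(4n)$. Line $(1,2)$ must carry at least $(1-1/(4n))\epsilon$, which exceeds its rating.

*The SDP relaxation is feasible.* For $H\in\mathcal L$, choose a spanning tree of $H$ that avoids $(1,2)$ unless this line is a bridge of $H$. Let $u$ be the flow on this tree with injections $p$, extended by zero. If $(1,2)$ is a bridge, its sides differ from $X$ and $\mathcal N\setminus X$. In either case, $|u_{12}|\le(1-1/n)\epsilon$.

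Define a Hermitian matrix $W$ with unit diagonal by

$$W_{12}=1-\frac{\epsilon}{2n}+\mathrm iu_{12},\qquad W_{kl}=1-\frac1{2n}+\mathrm i\frac{u_{kl}}{b_{kl}}\quad(\{k,l\}\ne\{1,2\}),$$

where the imaginary term is zero if $(k,l)$ is not a line. This matrix gives the injections $p$ and satisfies all ratings for small $\epsilon$.

Moreover, $W=W_0+\epsilon W_1$, where $W_1$ does not depend on $\epsilon$ and

$$W_0=\Big(1-\frac1{2n}\Big)\mathbf 1\mathbf 1^T+\frac1{2n}\big(\mathrm{Id}+e_1e_2^T+e_2e_1^T\big).$$

Here $e_1,e_2$ are standard basis vectors and $\mathbf 1$ is the vector of ones. The matrix $W_0$ is positive semidefinite with kernel spanned by $e_1-e_2$, and $(e_1-e_2)^TW_1(e_1-e_2)=1/n>0$. Thus $W$ is positive definite for small $\epsilon$. Since $\mathcal L$ is finite, one $\epsilon$ works for all configurations, and the duality gap is nonzero. ■

This counterexample is also an instance of Optimization 1, because (2) forces $P^H=p$ when the lines are lossless and $p(\mathcal N)=0$. Completeness is therefore necessary there as well. For a single ring, a complete list contains every spanning tree, so the hypothesis of Theorem 2 on $\mathcal L$ cannot be weakened.

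The *N−r list* consists of all configurations with at most $r$ lines out.

*Corollary 2:* With the N−r list, Optimization 2 has zero duality gap for all data if and only if every minimal cut of $G$ has at most $r+1$ lines. For $r=1$, this holds exactly when $G$ is a cactus.

*Proof:* Deleting all but one line of a minimal cut leaves a connected graph. The list is therefore complete exactly under the stated condition.

Each minimal cut of a cactus lies in one block and has at most two lines. Any other connected graph contains three internally disjoint paths between two buses. Split their union into two connected parts separating those buses, and grow the parts until they cover $G$. This gives a minimal cut with at least three lines. ■

*Corollary 3:* Consider Optimization 2 on cactus networks with unit voltage magnitudes, box constraints on $p$ and a linear cost. With the N−1 list, it is a linear program with $O(n^2)$ constraints. With $\mathcal L=\{G\}$, it is NP-hard (zero ratings being allowed).

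*Proof:* A cactus has $O(n^2)$ bonds. For fixed $v$, each condition (9) is an upper bound on $|p(X)|$. This proves the first claim.

The second claim is a reduction from subset sum, based on the trigonometric relation used in [4]. Let $\sigma_1,\dots,\sigma_J$ be positive integers, and let $\sigma$ be the target. Place the load $39\sigma/25$ at a bus $0$.

For each $j$, attach a ring $0,A_j,B_j,C_j,0$ whose four lines have susceptance $\sigma_j$. Line $(A_j,B_j)$ has rating 0, and the other three have rating $6\sigma_j/5$. Buses $A_j$ and $B_j$ generate power in $[0,\sigma_j]$, at unit costs 1 and 0 respectively. Bus $C_j$ has zero injection.

The ratings keep all line angles in $(-\pi/2,\pi/2)$. The angles across $(B_j,C_j)$ and $(C_j,0)$ have the same sine, so they have a common value $t_j$. The zero rating forces $V_{A_j}=V_{B_j}$. The outputs at $A_j$ and $B_j$ are therefore $\sigma_j\sin2t_j$ and $\sigma_j\sin t_j$, and the limits amount to $0\le\sin t_j\le3/5$.

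In this range, $\sin2t_j\ge\frac85\sin t_j$, with equality exactly at the two endpoints. The cost is thus at least $8/13$ of the load. Equality holds exactly when every ring exports either $0$ or $39\sigma_j/25$. Hence the cost $24\sigma/25$ is attainable if and only if some subset of the $\sigma_j$ sums to $\sigma$. ■

## IV. EXAMPLES

All three examples use a triangle with unit susceptances and no transformers.

*Example 1 (a gap closed by contingencies):* Let the lines be lossless and the voltage magnitudes equal to 1. Give line $(1,3)$ the rating $1/2$ and the other lines the rating 1. Maximize the transfer from bus 1 to bus 3, with zero injection at bus 2.

In the intact network, lines $(1,2)$ and $(2,3)$ have a common angle $t$, with $2|\sin t|\le1/2$. The largest transfer is

$$\tfrac14+\tfrac{\sqrt{15}}8\approx0.734.$$

The Hermitian matrix with unit diagonal and entries

$$W_{12}=W_{23}=0.5+0.38\,\mathrm i,\qquad W_{13}=0.7+0.4\,\mathrm i$$

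is positive definite, with determinant $0.01304$. It satisfies the ratings and transfers $0.78$. The OPF problem therefore has a nonzero duality gap. With the N−1 list, Theorem 3 shows that the SCOPF problem and its relaxation both have the value $\sqrt{15}/8$.

*Example 2 (the bounds in Theorem 1 must be bus by bus):* Keep the data of Example 1, but give line $(1,3)$ the rating 0. Let the injections be free, subject only to $P_1-P_3=\epsilon$ for a small $\epsilon>0$.

Every spanning tree is feasible, since it can send $\epsilon$ through line $(1,2)$ or through line $(2,3)$. In the triangle, $V_1=V_3$ forces $P_1=P_3$. Thus Theorem 1 does not extend to an arbitrary convex set of dispatches.

*Example 3 (compatibility is needed):* Fix three distinct voltage magnitudes, remove the ratings, and give every line a small conductance $g$. There is one generator and no load.

Line $(k,l)$ dissipates at least $g(|V_k|-|V_l|)^2$. A spanning tree needs only angles of order $g$, so it dissipates two of these three amounts plus $O(g^3)$. Let the generation capacity be the sum of all three amounts minus half of the smallest. For small $g$, this capacity suffices for every spanning tree but not for the triangle.

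## V. CONCLUSIONS

Zero duality gap can come from the contingency list rather than from the intact network. With unconstrained reactive power and fixed, compatible voltage magnitudes, a lossy meshed network can serve every demand that all of its spanning trees can serve from the same capacities. Listing those trees therefore convexifies the capacity scheduling problem. For lossless networks without transformers under preventive control, a list guarantees zero duality gap exactly when it is complete.

Two questions are not settled here. For general lossy networks, the exact condition lies between completeness and the inclusion of all spanning trees. It also remains to determine what survives when reactive limits bind and voltage magnitudes change after an outage.
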